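\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dg}{\mathrm{Dg}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\kSW}{k_{\rm SW}}
\newcommand{\SpfbD}{{\mathcal D}_{\rm f}^{\rm b}}
\newcommand{\SpND}{{\mathcal D}_N^{\rm b}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defin}[thm]{Definition}

\title{A Short Proof of Metric Equivalence\\ for the Sliced Wasserstein Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Sliced Wasserstein kernel is a standard tool for learning from persistence
diagrams. Its main guarantee, due to Carri\`ere, Cuturi and Oudot, is that the
Sliced Wasserstein distance is strongly equivalent to the first diagram distance
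on diagrams of bounded cardinality. Existing proofs of the lower bound follow the
optimal matching as the slicing line rotates. In this article, we replace that
analysis by one union bound, a device used earlier for related distances: in a
typical direction, all matchings keep a definite fraction of their length, so
there is no need to know which one is optimal. The proof takes a few lines and
gives the full theorem, with a slightly better constant. It also applies to the
approximation of the kernel by finitely many directions.
\end{abstract}

\section{Introduction}

Topological data analysis summarizes a data set by a {\em persistence diagram},
a multiset of points in the plane. Diagrams are compared by optimal matchings,
for instance through the first diagram distance $d_1$---see
Section~\ref{sec:diagrams}. Kernel methods work in a Hilbert space instead, so it
matters how much of $d_1$ a given kernel retains.

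\paragraph{Slicing persistence diagrams.}
Building on~\cite{Rabin11}, Carri\`ere, Cuturi and Oudot~\cite{CCO17} project two
diagrams onto a line, match them there, and average the cost over all lines. They
build a kernel from the resulting distance $\SW$. Their main result
\cite[Theorems~3.3 and~3.4]{CCO17} is
\begin{equation}\label{eq:main}
\frac{1}{2M}\,d_1\ \leq\ \SW\ \leq\ 2\sqrt2\,d_1,\qquad M=1+2N(2N-1).
\end{equation}
The upper bound, or {\em stability}, holds for all finite diagrams and only
requires exhibiting a matching. The substance is in the lower bound, or
{\em discriminativity}, which holds for diagrams whose cardinalities are bounded
by $N$.

\paragraph{Related work.}
The proof of discriminativity in~\cite{CCO17} describes the optimal matching on
each line by sorting, and cuts the circle of directions into arcs on which the
sorted order is constant. It then counts the arcs, bounds the integral of a
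shifted $|\cos|$ over an arc from below, and recombines the arcs with the
Cauchy--Schwarz inequality. Uribe Casta\~neda and Petrache~\cite{UP26} extend
this scheme to all orders $p\geq1$, and improve the constants in~\eqref{eq:main}
to $2/(\pi M)$ and $4\sqrt2/\pi$. The second constant is sharp, and is also
obtained in~\cite{Bagchi26}.

Another line of work compares finitely supported measures by discarding the
directions that are almost orthogonal to a difference of two atoms. Doss, Wu,
Yang and Zhou~\cite[Lemma~3.1]{Doss23} find one good direction by a union bound,
which controls the {\em maximum} of the sliced cost. Dym, Wellershoff, Tsoukanis,
Levy and Balan~\cite[Section~3.1]{Dym25} count the good directions in a finite
family, and obtain distortion $O(n^2)$ for $n$-point clouds with the
{\em quadratic} cost; see also~\cite{DLM25}. Neither result is~\eqref{eq:main},
but they are the closest to our argument, and the idea of discarding directions
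comes from them. Finally, Niles-Weed and Shkrob~\cite{NWS26} prove a bound that
is linear in the number of atoms, under the extra assumption that all the mass
can be sent to nearest atoms.

\paragraph{Contributions.}
We observe that the union bound, applied at every threshold, controls the whole
distribution of the sliced cost, and that this is enough to
prove~\eqref{eq:main}. The sorting, the arcs, the cosine estimate on an arc and
the Cauchy--Schwarz step all disappear. We obtain
$$\frac{1}{2K}\,d_1\ \leq\ \SW\ \leq\ \frac{4\sqrt2}{\pi}\,d_1,
\qquad K=3N^2-2N+1.$$
Since $K\leq\frac34M$, this implies both~\eqref{eq:main} and its refinement
in~\cite{UP26}. For stability we have nothing new to add, and we recall the
argument of~\cite{CCO17} so that the proof is complete.

\section{Background}

\subsection{Persistence Diagrams}
\label{sec:diagrams}

For our purposes, a persistence diagram is a finite multiset of points of $\R^2$.
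The copies of a multiple point are treated as distinct elements. We write
$\bar p$ for the orthogonal projection of a point $p$ onto the diagonal
$\Delta=\{(s,s):s\in\R\}$.

\paragraph{Distance between persistence diagrams.}
A {\em partial bijection} between $\Dg_1$ and $\Dg_2$ is a set
$\Gamma\subseteq\Dg_1\times\Dg_2$ of pairs in which no element occurs twice. The
{\em first diagram distance} is
$$d_1(\Dg_1,\Dg_2)=\min_\Gamma\Bigg(\sum_{(p,q)\in\Gamma}\|p-q\|_\infty
+\sum_{p\text{ unmatched}}\|p-\bar p\|_\infty\Bigg),$$
where the second sum runs over the elements of $\Dg_1\sqcup\Dg_2$ that do not
occur in $\Gamma$.

\paragraph{Notation.}
We write $\SpfbD$ for the set of all these diagrams and, for $N\geq1$, we write
$\SpND$ for those with at most $N$ points. The symbols $\Prob$ and $\E$ refer to
a direction $\theta$ drawn uniformly from the unit circle.

\subsection{Wasserstein distance for counting measures on $\R$}

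The $1$-Wasserstein distance $\mathcal W(\mu,\nu)$ between two measures of equal
mass on $\R$ is the infimum of $\iint|a-b|\,P({\rm d}a,{\rm d}b)$ over the
nonnegative measures $P$ with marginals $\mu$ and $\nu$. The only fact we need is
the standard formula~\cite[Proposition~2.1]{PC19}
\begin{equation}\label{eq:assign}
\mathcal W\Big(\sum_{i=1}^n\delta_{a_i},\sum_{i=1}^n\delta_{b_i}\Big)
=\min_{\gamma}\sum_{i=1}^n|a_i-b_{\gamma(i)}|,
\end{equation}
where $\gamma$ ranges over the permutations of $\{1,\dots,n\}$. It holds because
every doubly stochastic matrix is a convex combination of permutation matrices.

\section{The Sliced Wasserstein Kernel}

\subsection{Definition}

Given two diagrams, we complete each with the diagonal projections of the other:
$$X=\Dg_1\sqcup\{\bar q:q\in\Dg_2\},\qquad Y=\Dg_2\sqcup\{\bar p:p\in\Dg_1\}.$$
These multisets have the same cardinality. A {\em matching} is a bijection
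between $X$ and $Y$, viewed as a set of pairs.

\begin{defin}[\cite{CCO17}]
The {\em Sliced Wasserstein distance} is $\SW(\Dg_1,\Dg_2)=\E\,w(\theta)$, where
$$w(\theta)=\mathcal W\Big(\sum_{x\in X}\delta_{\langle x,\theta\rangle},
\sum_{y\in Y}\delta_{\langle y,\theta\rangle}\Big).$$
The associated kernel, with bandwidth $\sigma>0$, is
$\kSW=\exp(-\SW/(2\sigma^2))$.
\end{defin}

By~\eqref{eq:assign}, the sliced cost $w$ is the continuous function
\begin{equation}\label{eq:w}
w(\theta)=\min_{\text{matchings }\gamma}\ \sum_{(x,y)\in\gamma}
|\langle x-y,\theta\rangle|.
\end{equation}

\subsection{Metric Equivalence}

We now prove the two halves of~\eqref{eq:main}. In the proofs, $d_1$ and $\SW$
stand for their values at $(\Dg_1,\Dg_2)$.

\subsubsection{Stability}

\begin{thm}\label{th:stab}
All diagrams $\Dg_1,\Dg_2\in\SpfbD$ satisfy
$$\SW(\Dg_1,\Dg_2)\leq\frac{4\sqrt2}{\pi}\,d_1(\Dg_1,\Dg_2)
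\leq2\sqrt2\,d_1(\Dg_1,\Dg_2).$$
\end{thm}

\begin{proof}
Take an optimal partial bijection $\Gamma$. Form a matching $\gamma$ from the
pairs $(p,q)$ and $(\bar q,\bar p)$ for $(p,q)\in\Gamma$, and by pairing each
unmatched point with its own projection. Since
$\|\bar p-\bar q\|_2\leq\|p-q\|_2$ and $\|\cdot\|_2\leq\sqrt2\|\cdot\|_\infty$,
we have $\sum_{(x,y)\in\gamma}\|x-y\|_2\leq2\sqrt2\,d_1$. Insert $\gamma$
in~\eqref{eq:w} and use $\E|\langle v,\theta\rangle|=\frac2\pi\|v\|_2$.
\end{proof}

\subsubsection{Discriminativity}

Every matching has length at least $d_1$ in the plane. Hence $w(\theta)$ can be
much smaller than $d_1$ only if $\theta$ is almost orthogonal to a segment from
$X$ to $Y$, and this is unlikely.

\begin{thm}\label{th:discr}
Let $K=3N^2-2N+1=M-N^2$. All diagrams $\Dg_1,\Dg_2\in\SpND$ satisfy
$$\SW(\Dg_1,\Dg_2)\geq\frac{1}{2K}\,d_1(\Dg_1,\Dg_2)
\geq\frac{1}{2M}\,d_1(\Dg_1,\Dg_2).$$
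\end{thm}

\begin{proof}
Assume $d_1>0$. Call $(x,y)\in X\times Y$ a {\em link} if $x\in\Dg_1$ or
$y\in\Dg_2$. Every matching $\gamma$ satisfies
\begin{equation}\label{eq:length}
\sum_{\text{links }(x,y)\in\gamma}\|x-y\|_2\ \geq\ d_1.
\end{equation}
Indeed, $\gamma\cap(\Dg_1\times\Dg_2)$ is a partial bijection; each point $p$
that it leaves unmatched is linked by $\gamma$ to a point of $\Delta$, which is
no closer to $p$ than $\bar p$ is; and $\|\cdot\|_2\geq\|\cdot\|_\infty$.

The links of nonzero length have at most $N^2+2N(N-1)+1=K$ directions: at most
$N^2$ links join the two diagrams, at most $2N(N-1)$ join a point to the
projection of another point of its diagram, and the remaining ones are all
perpendicular to $\Delta$.

Fix $t\in[0,1]$, and say that $\theta$ is {\em bad} if
$|\langle x-y,\theta\rangle|<t\,\|x-y\|_2$ for some link $(x,y)$. For one link of
nonzero length, this event depends only on the direction of the link, and has
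probability $\frac2\pi\arcsin t\leq t$. So $\theta$ is bad with probability at
most $Kt$. If $\theta$ is not bad, then $w(\theta)\geq t\,d_1$ by~\eqref{eq:w}
and~\eqref{eq:length}. Therefore
\[
\frac{\SW}{d_1}=\int_0^\infty\Prob\big(w(\theta)\geq t\,d_1\big)\,{\rm d}t
\ \geq\ \int_0^{1/K}(1-Kt)\,{\rm d}t=\frac1{2K}.\qedhere
\]
\end{proof}

This completes the proof of~\eqref{eq:main}. The distance induced by $\kSW$ is
$(2-2\exp(-\SW/(2\sigma^2)))^{1/2}$, a strictly increasing continuous function of
$\SW$ that vanishes at $0$, so both bounds carry over to it. As any two finite
diagrams lie in a common $\SpND$, we also recover the continuity and injectivity
of the feature map on $\SpfbD$ with respect to $d_1$, proved in~\cite{CCO17}.

\subsection{Computation}

The approximation algorithm of~\cite{CCO17} returns the average $\SW_L$ of $w$
over the $L$ directions with angles $-\frac\pi2+\frac{j\pi}{L}$, $0\leq j<L$. The
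proof of Theorem~\ref{th:discr} uses the law of $\theta$ only to bound the
probability of being bad, so it covers $\SW_L$ as well. The result is a
counterpart for $d_1$ of the planar bound of~\cite{Dym25}.

\begin{prop}
If $L>K$, then all diagrams $\Dg_1,\Dg_2\in\SpND$ satisfy
$$\frac{(1-K/L)^2}{2K}\,d_1(\Dg_1,\Dg_2)\leq\SW_L(\Dg_1,\Dg_2)
\leq2\sqrt2\,d_1(\Dg_1,\Dg_2).$$
\end{prop}

\begin{proof}
The matching built for Theorem~\ref{th:stab} gives $w(\theta)\leq2\sqrt2\,d_1$
for every $\theta$. For the lower bound, the angles made bad by one link form,
modulo $\pi$, an open interval of length at most $\pi t$. This interval contains
at most $Lt+1$ of the $L$ angles. Hence $w\geq t\,d_1$ for a proportion at least
$1-K/L-Kt$ of them, and we integrate over $0\leq t\leq(1-K/L)/K$.
\end{proof}

\section{Conclusion}

The equivalence between $\SW$ and $d_1$ can be proved without studying how the
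optimal matching depends on the slicing line. The lower bound rests on two facts:
all matchings draw their links from the same $K$ directions, and a random
projection leaves a given segment less than a fraction $t$ of its length with
probability at most $t$. The same two facts explain why the kernel remains
discriminative when it is computed from more than $K$ equally spaced lines.

\end{document}
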